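# Depth-induced NTK at Logarithmic Width: Stable Chaos and Sharp Thresholds for Width and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-induced neural tangent kernel (NTK) of Tian, Liang, Zhang and Fan averages over layers instead of neurons. Their analysis assumes that every layer is a contraction, and their invariance theorem needs a width more than quadratic in the number of shortcuts. We show that logarithmic width suffices once uniform contraction is dropped. We study tanh networks with independent Gaussian weights of high gain, in which infinitesimal perturbations die out while distinct inputs stay apart. On $N$ separated samples, such a network of width $O(\log N)$ has a depth-induced NTK with condition number $1+o(1)$. With a polynomial output multiplier, the kernel remains invariant while gradient flow fits arbitrary bounded labels. Two lower bounds show how far this construction goes. For a fixed number of nearly orthogonal samples, the kernel changes from a multiple of the identity to rank one at depth $e^{(c_*+o(1))n}$, where $n$ is the width and $c_*$ is an explicit variational constant. The separation between shortcuts also has a sharp threshold, below which the kernel blows up.

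**Keywords:** deep neural kernels; logarithmic width; stable chaos; spectrum; training invariance

## 1. Introduction

The neural tangent kernel [9] reduces questions about an over-parameterized network to questions about a Gram matrix. A central one is how wide the network must be for this matrix to be well conditioned on $N$ samples. For Gaussian feed-forward networks of fixed depth, Nguyen et al. [11] bound the smallest eigenvalue when one layer has width $\tilde\Omega(N)$. Bombari et al. [2] reduce the width to $\tilde\Omega(\sqrt N)$. In residual networks, the identity path lets depth act as width [3]. Without that path, depth tends to hurt: the relative variance of the ReLU NTK grows exponentially in the ratio of depth to width [8].

Tian et al. [15] proposed another way to use depth. They connect every $\hbar$-th layer of a plain network to the output and define a kernel $\mathrm{NTK}_{(d)}$ by summing over these $K$ shortcut layers. They assume *stable-pertinent* weights, which make each layer a strict contraction. Under this assumption they state a Gaussian limit, bounds on the spectrum, and training invariance at width $n=\Omega(K^{2/\lambda})$ with $\lambda<1$.

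Two obstacles stand in the way of a nondegenerate kernel at small width. (1) Contraction makes the summands weakly dependent, but it also erases the input. For tanh and Leaky ReLU it forces the kernel to zero (Proposition 1). (2) The usual way to keep inputs apart is the chaotic phase [14], where gradients grow exponentially and weak dependence is lost.

In this paper we avoid both obstacles by taking the gain of a tanh network polynomially larger than its width. A typical layer is then fully saturated, so its Jacobian is tiny. The same layer hashes distinct inputs to distinct sign patterns. Physicists call this coexistence *stable chaos* [13]. Table 1 compares the outcome with earlier results.

| Kernel | Depth | Width for the spectral bound |
|---|---|---|
| Ordinary NTK, ReLU [11] | fixed | $\tilde\Omega(N)$ |
| Ordinary NTK, smooth activation [2] | fixed | $\tilde\Omega(\sqrt N)$ |
| $\mathrm{NTK}_{(d)}$, stable-pertinent Leaky ReLU [15] | $K\to\infty$ | none, since the kernel tends to $0$ |
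| $\mathrm{NTK}_{(d)}$, high-gain tanh (this paper) | $N\,\mathrm{polylog}\,N$ | $\Theta(\log N)$ |

*Table 1. Width requirements on $N$ samples. The last two rows use the shortcut architecture.*

Our contributions are the following.

- **Existence and spectrum.** At width $O(\log(NL))$, where $L$ is the depth, the normalized kernel converges to the identity in spectral norm (Theorem 1).
- **Matching lower bounds.** For high-gain networks, the least width is $(1+o(1))\log L/c_*$, where $c_*\approx0.455$ (Theorem 2). The least separation at gain $\sigma$ is $(1+o(1))\log K/\log(\sigma/n)$ (Theorem 3). Both constants are sharp for $K^{o(1)}$ nearly orthogonal samples.
- **Training invariance.** At the same width, the kernel is invariant for all time under gradient flow on a centered and rescaled output (Theorem 4).

The closest earlier work concerns sign networks. Das et al. [5] show that the expected overlap of two inputs decays exponentially in depth, up to a small probability of merging. Our Lemmas 2 and 3 are tanh versions of their two steps, with the exact exponent in Lemma 2. That exponent and its numerical value go back to the study of closing probabilities by Bastolla and Parisi [1]; see also [10]. High gain is known to suppress linear instability in finite recurrent networks [18]. When the width limit is taken first, the chaotic-phase NTK is known to become diagonal [17]. We know of no earlier well-conditioned tangent kernel at subpolynomial width for a Gaussian network without residual connections.

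Section 2 fixes the setting, Section 3 presents the results, and Section 4 concludes. The remaining proofs are in the appendix.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for the all-ones vector. All limits are as $n\to\infty$, and $d,N,K,\hbar$ may depend on $n$. Inequalities are asserted for large $n$. "With high probability" (w.h.p.) means with probability tending to one. Constants $C$ depend only on fixed parameters.

**Definition 1.** Inputs $x_1,\dots,x_N\in\mathbb R^d$ are **$\delta$-separated** if $\|x_i\|^2=n$ and $|\langle x_i,x_j\rangle|\le\delta n$ for $i\ne j$.

Rescaled Gaussian samples with $d/\log N\to\infty$ are w.h.p. $\delta$-separated for every fixed $\delta>0$. Outside Proposition 1, all inputs have squared norm $n$.

**Definition 2.** Let $\psi(y)=\frac2\pi\arcsin y$. Let $I(y'|y)$ be the Kullback–Leibler divergence of $\mathrm{Bernoulli}(\frac{1+y'}2)$ from $\mathrm{Bernoulli}(\frac{1+\psi(y)}2)$. For $0\le\delta<1$, the **merging cost** is
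$$c(\delta)=\inf\Big\{\sum_{t=1}^T I(y_t|y_{t-1}):\ T\ge1,\ |y_0|\le\delta,\ |y_t|<1\text{ for }t<T,\ |y_T|=1\Big\},\qquad c_*=c(0).$$

Pinsker's inequality gives $I(y'|y)\ge\frac12(y'-\psi(y))^2$. Applying this at the first exit from $[-\delta,\delta]$ shows that $c(\delta)>0$ for $\delta>0$. Since $I(y|0)\le y^2$ and $I(1|0)=\log2$, we have
$$c_*-\delta^2\le c(\delta)\le c_*\le\log 2.\tag{1}$$
No proof below uses the numerical value of $c_*$.

### 2.2 Shortcut-related Network Architecture

We use the architecture of [15] with scalar output, width $n$, separation $\hbar\ge2$ and depth $L=K\hbar$:
$$z^0=x,\qquad h^l=W^lz^{l-1},\qquad z^l=\phi(h^l),\qquad f(x)=\frac1{\sqrt M}\sum_{\kappa=0}^K\mathbf 1^\top z^{\kappa\hbar}.$$
Here $M=d+Kn$, and $W^l$ is the normalized matrix written $\hat{\mathbf W}^l$ in [15]. Put $D^l=\mathrm{diag}(\phi'(h^l))$ and
$$\Delta^l=\sum_{l\le k\le L,\ \hbar\mid k}\ \prod_{i=l}^{k}\big((W^i)^\top D^i\big)\mathbf 1,\qquad \Phi_\kappa(x)=z^{\kappa\hbar-1}\otimes\Delta^{\kappa\hbar}.\tag{2}$$
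Equivalently, $\Delta^l=(W^l)^\top D^lb^l$, where $b^L=\mathbf 1$ and $b^{l-1}=\Delta^l+\mathbb I\{\hbar\mid l-1\}\mathbf 1$.

With $\Phi=(\Phi_1,\dots,\Phi_K)$, the kernel of [15] is
$$\mathrm{NTK}_{(d)}(x,x')=\langle\Phi(x),\Phi(x')\rangle/M.$$
We write $\mathbf H$ for its $N\times N$ matrix on the samples.

**Proposition 1.** Suppose that $\phi(0)=0$, $|\phi'|\le C_\phi$, and the weights are stable-pertinent, that is, $C_\phi\|W^l\|\le\epsilon_0<1$ for all $l$. Then, at every width,
$$\mathrm{NTK}_{(d)}(x,x)\le\frac{\epsilon_0^{2\hbar}\|x\|^2}{K(1-\epsilon_0)^3}.$$

*Proof.* We have $\|z^l\|\le\epsilon_0^l\|x\|$ and $\|\Delta^l\|\le\sqrt n\,\epsilon_0/(1-\epsilon_0)$. Sum over $\kappa$ and use $M\ge Kn$. ∎

Thus the depth-free eigenvalue bound in [15, Theorem 2] cannot hold as stated. Its proof drops the factor $1/M$.

### 2.3 High-gain Initialization

**Definition 3.** Fix $\gamma>0$. The network is **high-gain** if $\phi=\tanh$ and all weights are independent $\mathcal N(0,\sigma^2/n)$, with $\sigma=n^{1+\gamma}$.

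For $l\ge2$ we use the standard bound
$$\mathbb P(\|W^l\|>(2+t)\sigma)\le e^{-nt^2/2}.\tag{3}$$
For convenience we continue the forward pass beyond layer $L$. Let $\mathcal F_l$ be generated by $W^1,\dots,W^l$. For one input, define
$$r_l=\frac{\|z^l\|}{\sqrt n},\qquad \xi_l=\frac1n\sum_j(1-|z^l_j|),\qquad \Lambda_l=8(1+\|W^l\|)\|D^l\|,\qquad U_{l,m}=\sum_{k\ge m}\prod_{i=l+1}^{l+k}\Lambda_i.$$
Then $r_0=1$, and $1-\xi_l\le r_l\le1$ for $l\ge1$. For $l=\kappa\hbar$, dropping terms with $k\ge l+m$ from Eq. (2) changes $\Phi_\kappa$ by at most $nU_{l-1,m}$.

Primes refer to a second input, and $\rho_l$ is the cosine between $z^l$ and $z'^l$. Given $\mathcal F_{l-1}$, the pairs $(h^l_j,h'^l_j)$ are independent centered Gaussians. Their standard deviations are $\sigma r_{l-1}$ and $\sigma r'_{l-1}$, and their correlation is $\rho_{l-1}$. Hence $\Gamma_l=(r_l,r'_l,\rho_l)$ is a Markov chain.

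Put $\zeta=(\log n)^{-1/2}$. We call layer $l$ **regular** if $l=0$ or $\xi_l,\xi_l'\le\zeta$.

A Gaussian matrix acts independently on a vector and on its orthogonal complement. For a single input we may therefore realize the weights as
$$W^l=\frac{h^l(z^{l-1})^\top}{\|z^{l-1}\|^2}+V^l\Big(\mathbf I-\frac{z^{l-1}(z^{l-1})^\top}{\|z^{l-1}\|^2}\Big),\tag{4}$$
where the $V^l$ are independent copies of the $W^l$, independent of the whole forward pass $(h^k)_k$.

## 3. Main Results

### 3.1 Existence and Spectrum at Logarithmic Width

Put $\mu=\frac{4}{3\sqrt{2\pi}}\,n^2\sigma$ and $a=K\mu/M$.

**Theorem 1** (Existence and Spectrum). Fix $\delta\in(0,1)$ and $\epsilon>0$. Consider the high-gain network on $N\ge2$ inputs that are $\delta$-separated. Suppose that

1. the width satisfies $\log(N^2L)\le(c(\delta)-\epsilon)n$;
2. the separation satisfies $\hbar\ge(1+\epsilon)\log(NK)/(\gamma\log n)$;
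3. the number of shortcuts satisfies $K\ge Nn^4\sigma$.

Then $\|\mathbf H/a-\mathbf I\|\to0$ in probability.

Theorem 1 gives a deterministic limit and locates every eigenvalue to first order, at depths exponential in the width. Condition 3 is necessary up to a power of $n$, because $\mathrm{rank}\,\mathbf H\le Kn^2$.

The key idea is to treat the two passes at different scales. Backward signals are infinitesimal and die out between consecutive shortcuts. Forward differences are macroscopic and survive until a large deviation merges two sign patterns. The following lemmas make this precise. The first three are proved in Appendices A–C.

**Lemma 1.** For every input and every $l\ge1$, the following hold.

(a) We have $\mathbb E\xi_l\le C/\sigma$. On $\{r_{l-1}\ge\frac12\}$,
$$\mathbb E[\xi_l\mid\mathcal F_{l-1}]\le2/\sigma,\qquad \mathbb P(\xi_l>\zeta\mid\mathcal F_{l-1})\le e^{-n\sqrt{\log n}}.$$

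(b) Fix $0<\gamma'<\gamma$ and $0<s<(\gamma-\gamma')/(1+2\gamma)$. For all $m\ge0$,
$$\mathbb E\Big[\prod_{k=l+1}^{l+m}\Lambda_k^s\,\Big|\,\mathcal F_l\Big]\le\frac{n^{-\gamma'm}}{r_l},\qquad \mathbb E\,U_{l,m}^s\le Cn^{-\gamma'm}.$$

Lemma 1 replaces stable pertinence by contraction of a fractional moment.

**Lemma 2.** For $\delta\in(0,1)$ and $\epsilon>0$ there is $\eta>0$ with the following property. If $|\rho_0|\le\delta$, then with probability at least $1-Le^{-(c(\delta)-\epsilon)n}$, every layer $l\le L$ is regular and has $|\rho_l|\le1-\eta$.

**Lemma 3.** Fix $\eta\in(0,1)$ and let $\mathcal S=\{r,r'\ge\frac12,\ |\rho|\le1-\eta\}$. There is $\vartheta=\vartheta(\eta)<1$ with the following property. If $F(r,r',\rho)$ is odd in $\rho$ and $|F|\le1$, then from every starting state,
$$\big|\mathbb E\big[F(\Gamma_m)\,\mathbb I\{\Gamma_0,\dots,\Gamma_m\in\mathcal S\}\big]\big|\le\sqrt n\,\vartheta^m.$$

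Lemma 2 keeps the inputs apart, and Lemma 3 makes the off-diagonal entries cancel.

**Lemma 4** (Matrix Freedman inequality [16]). Let $Y_k$ be a finite martingale difference sequence of symmetric $N\times N$ matrices with $\|Y_k\|\le R$. Then
$$\mathbb P\Big(\big\|\textstyle\sum_kY_k\big\|\ge t,\ \big\|\sum_k\mathbb E_{k-1}Y_k^2\big\|\le v\Big)\le2N\exp\Big(-\dfrac{t^2/2}{v+Rt/3}\Big).$$

**Finishing the Proof of Theorem 1.** Condition 1 gives $N^2L\le e^n$.

*Step 1. Reduction to one-layer features.* For $l=\kappa\hbar$ put $\Phi^0_\kappa=z^{l-1}\otimes(W^l)^\top D^l\mathbf 1$. Then $\|\Phi_\kappa-\Phi_\kappa^0\|\le nU_{l-1,\hbar}$.

In Lemma 1(b), choose $\gamma'$ with $(1+\epsilon)\gamma'/\gamma\ge1+\epsilon/2$, and choose $s\le\epsilon/4$. By Condition 2, the probability that $U_{l-1,\hbar}>1/K$ for some input and some shortcut is at most
$$CNK^{1+s}n^{-\gamma'\hbar}\le C(NK)^{-\epsilon/4}\to0.$$
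So w.h.p. the feature matrices of $\Phi$ and $\Phi^0$ differ by at most $n\sqrt{N/K}=o(\sqrt{K\mu})$ in Frobenius norm. Define
$$X_\kappa=\mathbb I\{\|W^{\kappa\hbar}\|\le4\sigma\}\,\big(\langle\Phi^0_\kappa(x_i),\Phi^0_\kappa(x_j)\rangle\big)_{i,j}.$$
By Eq. (3), w.h.p. all these indicators equal one. It therefore suffices to prove that $\|\sum_\kappa X_\kappa-K\mu\mathbf I\|=o(K\mu)$ in probability. The entries of $X_\kappa$ are bounded by $16n^2\sigma^2$, so $0\preceq X_\kappa\preceq R\,\mathbf I$ with $R=16Nn^2\sigma^2$.

*Step 2. Conditional means.* Let $r=r_{l-1}$ and $h\sim\mathcal N(0,\sigma^2r^2)$. Eq. (4) gives
$$\mathbb E\big[\|\Phi_\kappa^0\|^2\mid\mathcal F_{l-1}\big]=n(n-1)r^2\sigma^2\,\mathbb E\,\mathrm{sech}^4h+n\,\mathbb E[h^2\mathrm{sech}^4h].$$
Since $\int\mathrm{sech}^4=4/3$, this equals $(1+o(1))\mu$ uniformly for $r\ge1-\zeta$. The indicator changes it by $o(1)$.

For $i\ne j$, rotation invariance shows that $\mathbb E[X_\kappa(i,j)\mid\mathcal F_{l-1}]$ is a function of $\Gamma_{l-1}$. This function is odd in $\rho$, because $\mathrm{sech}^2$ is even.

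Put $q=\lceil n\log n\rceil$ and $\bar X_\kappa=\mathbb E[X_\kappa\mid\mathcal F_{(\kappa-q)\hbar}]$ for $\kappa>q$. Apply Lemma 2 with $\epsilon/2$. For each pair of inputs, its exceptional event has probability at most $N^{-2}e^{-\epsilon n/2}$.

Apply Lemma 3 to each off-diagonal entry, over $q\hbar-1\ge q$ steps. Apart from the uniform $o(\mu)$ error on the diagonal, bound the spectral norm by the sum of the absolute errors in the entries. This gives
$$\mathbb E\|\bar X_\kappa-\mu\mathbf I\|\le o(\mu)+16n^2\sigma^2N^2\big(\sqrt n\,\vartheta^q+N^{-2}e^{-\epsilon n/2}\big)=o(\mu).$$
Hence $\|\sum_{\kappa>q}\bar X_\kappa-K\mu\mathbf I\|=o(K\mu)$ in probability. The first $q$ matrices $X_\kappa$ contribute at most $qR=o(K\mu)$.

*Step 3. Concentration.* Along each residue class modulo $q$, the matrices $X_\kappa-\bar X_\kappa$ are martingale differences of norm at most $R$. Their conditional second moments are at most $R\bar X_\kappa$. By Step 2, these moments sum w.h.p. to norm at most $v=2K\mu R$.

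Take $t=K\mu/(q\log n)$ in Lemma 4. By Condition 3, the exponent there is at least
$$\frac{K\mu}{6Rq^2\log^2n}\ge\frac{n^2}{C\log^4n}.$$
This dominates $\log(2Nq)$. So w.h.p. the $q$ classes together deviate by at most $K\mu/\log n$. ∎

**Discussions on Theorem 1.** The limit is diagonal, so it supports interpolation but retains nothing of the input geometry. The theorem is a law of large numbers, and we make no claim about Gaussian fluctuations.

### 3.2 Lower Bounds on the Width and the Separation

**Theorem 2** (Lower Bound on the Width). Fix $\epsilon>0$ and suppose that $L\ge e^{(c_*+\epsilon)n}$. For the high-gain network with any $\hbar\ge2$, and for any two inputs,
$$\frac{|\mathrm{NTK}_{(d)}(x,x')|}{\sqrt{\mathrm{NTK}_{(d)}(x,x)\,\mathrm{NTK}_{(d)}(x',x')}}\to1\quad\text{in probability}.$$

No rescaling of the kernel and no choice of separation can prevent this collapse. Together with Theorem 1 and Eq. (1), it identifies $c_*$ as the exact depth exponent for $e^{o(n)}$ nearly orthogonal samples. The full proof is in Appendix E.

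*Proof Sketch.* By layer $e^{(c_*+\epsilon/2)n}$, the two sign patterns have coincided up to a global sign. Lemma 1 keeps the two trajectories together from then on. An exchangeability argument shows that the earlier layers carry a vanishing share of the kernel, even when the summands are heavy-tailed.

**Corollary 1.** Fix $\epsilon\in(0,1)$. Consider $N\to\infty$ samples whose pairwise cosines tend to zero uniformly.

(a) Some high-gain network of width $n=\lceil(3+\epsilon)\log N/c_*\rceil$, with $nd+N\,\mathrm{polylog}\,N$ weights, has condition number tending to one in probability.

(b) For high-gain networks with $n\to\infty$ and $n\le(1-\epsilon)\log N/c_*$, the condition number tends to infinity in probability, whatever $K$ and $\hbar$ are.

*Proof.* For (a), take $K=\lceil Nn^4\sigma\rceil$, $\hbar=n$ and a small $\delta$ in Theorem 1. For (b), the matrix is singular unless $Kn^2\ge N$, and in that case Theorem 2 applies. ∎

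**Theorem 3** (Lower Bound on the Separation). Fix $\epsilon\in(0,1)$. For the high-gain network, suppose that

1. $\log K/\log n\to\infty$ and $L\le e^n$;
2. $\hbar\le(1-\epsilon)\log K/(\gamma\log n)$.

Then for every input, w.h.p. $\mathrm{NTK}_{(d)}(x,x)\ge K^{1/(4\gamma)}a$.

The cause is a rare run of unsaturated layers joining two shortcuts, along which the backward signal is amplified at every layer. The proof is in Appendix F.

**Discussions on the Lower Bounds.** Theorem 3 shows that Condition 2 of Theorem 1 has the best constant when $N=K^{o(1)}$. Tian et al. conjectured from their experiments that $\hbar$ has little influence on the kernel. At high gain, $\hbar$ decides whether the conclusion of Theorem 1 holds at all.

### 3.3 Invariance during Training

Following Chizat et al. [4], we center the output and rescale it by a multiplier $\alpha$. For labels $\hat y\in[-1,1]^N$, put
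$$\mathcal L(W)=\frac12\sum_{i=1}^N\big(\alpha[f_W(x_i)-f_{W(0)}(x_i)]-\hat y_i\big)^2.$$

**Theorem 4** (Training Invariance). There is $C=C(\gamma)$ such that, under the conditions of Theorem 1, the following holds w.h.p. For all labels and all $\alpha\ge\sqrt M L^C$, gradient flow on all the weights satisfies
$$\mathcal L(W(t))\le e^{-2\alpha^2t/M}\mathcal L(W(0)),\qquad \sup_{t\ge0}\|\mathbf H(t)-\mathbf H(0)\|=o(a).$$

The width here can be logarithmic in $K$, compared with $\Omega(K^{2/\lambda})$ in [15]. The price is the multiplier $\alpha$, which [15] does not use. The proof is in Appendix G. It also shows that the ordinary NTK of this network has smallest eigenvalue at least $a/(50\sigma^2)$.

## 4. Conclusions and Prospects

Depth can replace all but a logarithmic amount of width in the shortcut architecture. This requires giving up uniform contraction, and contraction of a fractional moment is an adequate substitute. Within the high-gain family, the thresholds for width and separation are sharp.

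Several questions remain. Our lower bounds concern the gains $n^{1+\gamma}$ and do not cover other initializations. Corollary 1 leaves a factor of three between its bounds. We also do not know whether training succeeds without the output multiplier.

# Appendix

## A. Proof of Lemma 1

Condition on $\mathcal F_{l-1}$. Write $r=r_{l-1}$ and $h^l=\sigma rg$ with $g$ standard Gaussian. Concavity gives
$$r_l\ge\min(1,\sigma r)\,Z^{1/2},\qquad Z=\frac1n\sum_j\tanh^2g_j.$$
For fixed $p$ and $n\ge4p$, the AM–GM and Jensen inequalities give $\mathbb EZ^{-p}\le(\mathbb E|\tanh g_1|^{-1/2})^{4p}<\infty$. Hence
$$\mathbb E[r_l^{-p}\mid\mathcal F_{l-1}]\le C_p\max(1,(\sigma r)^{-1})^p.\tag{5}$$
Taking $p=1$ and inducting on $l$, we get $\mathbb E\,r_l^{-1}\le C$ for all $l$.

(a) We have $1-|\tanh h|\le2e^{-2|h|}$ and $\mathbb Ee^{-u|g_1|}\le1/u$. Thus $\mathbb E[\xi_l\mid\mathcal F_{l-1}]\le1/(\sigma r)$, which gives both mean bounds. For $r\ge\frac12$, Chernoff's inequality for independent $[0,1]$-valued variables bounds the tail by $(2e/(\sigma\zeta))^{\zeta n}\le n^{-\zeta n}$.

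(b) Let $l\ge2$. Since $\mathrm{sech}^2h\le\min(1,4e^{-2|h|})$,
$$\mathbb E\big[\|D^l\|^{s/(1-s)}\mid\mathcal F_{l-1}\big]\le\min\Big(1,\frac{Cn}{\sigma r}\Big).$$
Apply Hölder's inequality with exponents $1/(1-s)$ and $1/s$. Bound the second factor using Cauchy–Schwarz and Eqs. (3) and (5). The result is
$$\mathbb E\Big[\frac{\Lambda_l^s}{r_l}\,\Big|\,\mathcal F_{l-1}\Big]\le C\sigma^s\min\Big(1,\frac n{\sigma r}\Big)^{1-s}\max\Big(1,\frac1{\sigma r}\Big)\le\frac{C\sigma^s(n/\sigma)^{1-s}}{r}.$$
The last step is checked separately for $\sigma r\ge1$ and $\sigma r<1$. The numerator equals $Cn^{-\gamma+s(1+2\gamma)}\le n^{-\gamma'}$.

Iterating and using $r_k\le1$ proves the first claim. The second follows from $(\sum t_k)^s\le\sum t_k^s$ and $\mathbb E\,r_l^{-1}\le C$. ∎

## B. Proof of Lemma 2

We use the exit-time method of [6]. Put $y_0=\rho_0$ and $y_l=\frac1n\sum_j\mathrm{sgn}(h^l_jh'^l_j)$. Both $|r_lr'_l\rho_l-y_l|$ and $1-r_lr_l'$ are at most $\xi_l+\xi_l'$. Therefore
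$$|\rho_l-y_l|\le2(\xi_l+\xi'_l).\tag{6}$$

Given $\mathcal F_{l-1}$, the variable $n(1+y_l)/2$ is binomial with success probability $(1+\psi(\rho_{l-1}))/2$. So each value $y\in\{-1,-1+\frac2n,\dots,1\}$ has conditional probability between $e^{-nI(y|\rho_{l-1})}/(n+1)$ and $e^{-nI(y|\rho_{l-1})}$.

Suppose that layer $l-1$ is regular and that $y_{l-1}$ lies in a fixed compact subset of $(-1,1)$. Then Eq. (6), the continuity of $I$ and Lemma 1(a) give, uniformly,
$$\mathbb P(y_l=y,\ \text{layer }l\text{ regular}\mid\mathcal F_{l-1})=e^{-nI(y|y_{l-1})+o(n)}.\tag{7}$$

Choose $\eta$ with $\delta<1-2\eta$ and $I(1|1-2\eta)\le\epsilon/2$. Put
$$g_0=\min_{\delta\le y\le1-2\eta}(y-\psi(y))>0,\qquad T=\lceil2/g_0^2\rceil.$$
By Lemma 1(a), all layers up to $L$ are regular except with probability $2Le^{-n\sqrt{\log n}}$. Suppose that they are regular and that some $|\rho_l|$ exceeds $1-\eta$. By Eq. (6), there is a first $l\le L$ with $|y_l|>1-2\eta$. There are two cases.

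- Some $k\in[l-T,l)$ has $|y_k|\le\delta$. The path $y_k,\dots,y_l$ can be completed to $\pm1$ at cost at most $\epsilon/2$. Its own cost is therefore at least $c(\delta)-\epsilon/2$.
- Otherwise $l>T$, and each of the last $T$ steps has $|y_t-\psi(y_{t-1})|\ge|y_t|-|y_{t-1}|+g_0$. These deviations sum to at least $Tg_0$. By Pinsker and Cauchy–Schwarz, the steps cost at least $Tg_0^2/2\ge1>c(\delta)$.

There are at most $LT(n+2)^{T+1}$ choices of position and path. Eq. (7) and a union bound complete the proof. ∎

## C. Proof of Lemma 3

We use the weighted-norm method of [7]. Put $QF(\Gamma)=\mathbb I\{\Gamma\in\mathcal S\}\,\mathbb E_\Gamma F(\Gamma_1)$. Replacing $z'$ by $-z'$ shows that $Q$ preserves oddness.

Let $\lambda=\psi(1-\eta)/(1-\eta)<1$. By convexity, $|\psi(\rho)|\le\lambda|\rho|$ on $\mathcal S$. The sign overlap $y_1$ has mean $\psi(\rho)$ and variance at most $1/n$. So Eq. (6) and Lemma 1(a) give, on $\mathcal S$,
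$$\mathbb E_\Gamma|\rho_1|\le\lambda|\rho|+2/\sqrt n.$$

Let $\nu$ be the law of $\Gamma_1$, and let $\bar\nu$ be its reflection in $\rho$. The Gaussian laws of $(h,h')$ with correlations $\rho$ and $-\rho$ have Hellinger affinity $(1-\rho^2)^{n/2}$. Hence
$$\mathrm{TV}(\nu,\bar\nu)\le\big(1-(1-\rho^2)^n\big)^{1/2}.$$
Put $A=6/(1-\lambda)$. For $|\rho|\le A/\sqrt n$, this distance is at most $1-p$ for some $p=p(A)>0$. Put $B=4/p$ and $G(\Gamma)=|\rho|+B/\sqrt n$.

Suppose that $F$ is odd and $|F|\le G$. The measure $\nu\wedge\bar\nu$ is symmetric, so $F$ integrates to zero against it. Therefore
$$|QF(\Gamma)|\le\lambda|\rho|+\frac{2+B\,\mathrm{TV}(\nu,\bar\nu)}{\sqrt n}\le\frac{1+\lambda}2|\rho|+\frac{B-1}{\sqrt n}.$$
For $|\rho|\le A/\sqrt n$, the second inequality uses $Bp=4$. For larger $|\rho|$, it uses $\frac{1-\lambda}2|\rho|\ge3/\sqrt n$.

Thus $|QF|\le\vartheta G$ with $\vartheta=\max(\frac{1+\lambda}2,1-\frac1B)$. Now start from $F\,\mathbb I_{\mathcal S}$, which is bounded by $\sqrt n\,G/B$, and iterate. After $m$ steps the bound is $\vartheta^m(\sqrt n/B+1)\le\sqrt n\,\vartheta^m$. ∎

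## D. Two Useful Lemmas about the Backward Pass

Fix an input. Put $u^k=D^kb^k$ and $\omega_k=\sigma\|u^k\|/\sqrt n$. Let $\mathcal G_k$ be generated by the whole forward pass and by the $W^i$ with $i>k$.

**Lemma 5.** Let $2\le k\le L$. Suppose that $r_{k-1}\ge\frac12$ and $\|h^k\|\le4\sigma\sqrt n$. Given $\mathcal G_k$, each coordinate of $\Delta^k$ is Gaussian, with standard deviation at least $\omega_k/2$ and mean at most $16\omega_k$ in absolute value.

*Proof.* The vector $u^k$ is $\mathcal G_k$-measurable. Write $z=z^{k-1}$. By Eq. (4), the $j$-th coordinate has mean $z_j\langle h^k,u^k\rangle/\|z\|^2$ and variance $\omega_k^2(1-z_j^2/\|z\|^2)$. Now use $|z_j|\le1$ and $\|z\|^2\ge n/4$. ∎

The next lemma is deterministic. It rests on the inequality
$$\mathrm{sech}^2(h+t)\le e^{2|t|}\,\mathrm{sech}^2h.\tag{8}$$

**Lemma 6.** Let $l=\kappa\hbar$ and $\beta\le\frac14$. Suppose that a second choice of input and weights satisfies $\|\tilde h^k-h^k\|\le\beta$ and $\|\tilde W^k-W^k\|\le\beta$ for $l-1\le k\le L$. Then $\|\tilde\Phi_\kappa-\Phi_\kappa\|\le5\beta nU_{l-1,0}$.

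*Proof.* Eq. (8) gives $\|\tilde D^k-D^k\|\le4\beta\|D^k\|$. So the factor $(W^k)^\top D^k$ has norm at most $\Lambda_k/8$ and changes by at most $4\beta\Lambda_k/8$. A product of $m$ factors therefore changes by at most
$$((1+4\beta)^m-1)\,8^{-m}\prod\Lambda_k\le4\beta\prod\Lambda_k.$$
Hence $\|\tilde\Delta^l-\Delta^l\|\le4\beta\sqrt n\,U_{l-1,0}$. Combine this with $\|\Delta^l\|\le\sqrt n\,U_{l-1,0}$, $\|\tilde z^{l-1}-z^{l-1}\|\le\beta$ and $\|\tilde z^{l-1}\|\le\sqrt n$. ∎

## E. Full Proof of Theorem 2

We may assume that $\epsilon<0.1$. Fix $\gamma'$ and $s$ as in Lemma 1(b), and put $L_1=\lceil e^{(c_*+\epsilon/2)n}\rceil$.

**Step 1. The inputs meet.** For a small constant $\eta>0$, let $\tau$ be the first layer at which some sign $\varsigma\in\{\pm1\}$ satisfies
$$\varsigma h_j^\tau h'^\tau_j>0\quad\text{and}\quad |h_j^\tau|,|h'^\tau_j|\ge\eta\sigma\qquad\text{for all }j.$$
We show that $\tau\le L_1$ w.h.p.

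First we build a cheap path to $\pm1$ from every starting overlap $y$. Choose $\eta_1$ with $I(1|1-\eta_1)\le\epsilon/8$.

- If $|y|>1-\eta_1$, jump directly to $\mathrm{sgn}\,y$.
- Otherwise follow the iterates of $\psi$, which cost nothing and tend to zero uniformly. After a fixed number of steps, jump to $0$ at cost at most $\epsilon/8$. Then follow a fixed path to $\pm1$ of cost at most $c_*+\epsilon/8$.

These paths have length at most a constant $T$ and cost at most $c_*+\epsilon/4$. Every step except the last starts and ends in a fixed compact subset of $(-1,1)$. After rounding to the lattice, Eq. (7) applies to these steps.

For the last step, suppose that the current layer is regular with overlap $y$, and that the target is $\varsigma$. The event defining $\tau$ has conditional probability at least
$$\big(e^{-I(\varsigma|y)}-4\eta-o(1)\big)^n.$$
Since $I(\varsigma|y)\le1$, a small $\eta$ adds at most $\epsilon/8$ to the cost.

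So from any regular layer, the inputs meet within $T$ layers with conditional probability at least $e^{-(c_*+3\epsilon/8)n-o(n)}$. W.h.p. all layers up to $L_1$ are regular, and there are $\lfloor L_1/T\rfloor$ successive trials. Hence $\tau\le L_1$ w.h.p.

**Step 2. The inputs stay together.** Put $\theta_l=\|z^l-\varsigma z'^l\|$. We have $\theta_\tau\le2\sqrt n\,e^{-2\eta\sigma}$ and $r_\tau\ge\frac12$. By Eq. (8), $\|W^l\|\theta_{l-1}\le1$ implies $\theta_l\le\Lambda_l\theta_{l-1}$.

Condition on $\mathcal F_\tau$. By Lemma 1(b), Markov's inequality and Eq. (3), w.h.p. every $m\ge0$ satisfies
$$\prod_{k=\tau+1}^{\tau+m}\Lambda_k\le2^{-m},\qquad\|W^{\tau+m+1}\|\le4\sigma(m+1).$$
Induction then gives $\theta_{\tau+m}\le2^{-m}\theta_\tau$, and $\|h^l-\varsigma h'^l\|\le(2/3)^{l-\tau}$ for all $l>\tau$.

Apply Lemma 6 to the inputs $x$ and $\varsigma x'$, noting that $\Phi(\varsigma x')=\varsigma\Phi(x')$. This gives
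$$\sum_{\kappa\hbar>2L_1}\|\Phi_\kappa(x)-\varsigma\Phi_\kappa(x')\|\le\sum_{l>2L_1}5n(2/3)^{l-1-L_1}U_{l-1,0}.$$
The right side has $s$-th moment at most $Cn(2/3)^{sL_1}$. Since $L_1$ is exponential in $n$ and $\sigma$ is polynomial, it is w.h.p. at most $e^{-2\sigma}$.

**Step 3. The features are not too small.** W.h.p. we have $r_{L-1}\ge\frac12$, $\|h^L\|\le4\sigma\sqrt n$ and $\min_j|h_j^L|\le\sigma/2$. The last bound gives $\|u^L\|\ge e^{-\sigma}$. By Lemma 5, $\|\Delta^L\|\ge\|u^L\|$ except with conditional probability $2\sqrt n/\sigma$. Thus $\|\Phi(x)\|\ge e^{-\sigma}$ w.h.p., and likewise for $x'$.

**Step 4. The early layers are negligible.** We claim that, for each input,
$$\sum_{\kappa\hbar\le2L_1}\|\Phi_\kappa\|^2\big/\|\Phi\|^2\to0\quad\text{in probability}.\tag{9}$$
The sum is empty if $\hbar>2L_1$. Otherwise choose a multiple $L_2\in[2L_1,4L_1]$ of $\hbar$. Fix an integer $m$, and split the first $2mL_2\le L$ layers into $m$ blocks of length $2L_2$.

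Let $\Psi_j$ collect the features from the first half of block $j$, computed with the network cut off at the end of that block. By Lemma 1(b), the total error caused by these cuts has $s$-th moment at most $CmL_2n^{1-\gamma'L_2}$. It is therefore w.h.p. at most $e^{-2\sigma}$.

Since $\hbar\ge2$, each $\Psi_j$ is the same function of the first preactivation of its block and of the remaining weights of that block. Given the earlier blocks, that preactivation has law $\mathcal N(0,\sigma^2r^2\mathbf I)$, where $\mathbb E(1-r)\le C/\sigma$. By Pinsker's inequality, this law is within $C\sqrt n(1-r)$ of $\mathcal N(0,\sigma^2\mathbf I)$ in total variation.

So $(\Psi_1,\dots,\Psi_m)$ is within total variation $Cm\sqrt n/\sigma=o(1)$ of an i.i.d. sequence. Consequently
$$\mathbb E\Big[\|\Psi_1\|^2\big/\textstyle\sum_j\|\Psi_j\|^2\Big]\le1/m+o(1).$$
By Step 3, the cutting error is w.h.p. at most $e^{-\sigma}\|\Phi\|$. Since $m$ is arbitrary, Eq. (9) follows.

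**Step 5. Conclusion.** Steps 2–4 show that
$$\frac{\|\Phi(x)-\varsigma\Phi(x')\|}{\|\Phi(x)\|+\|\Phi(x')\|}\to0$$
in probability. Hence the absolute cosine of the two feature vectors tends to one. ∎

## F. Proof of Theorem 3

Decreasing $\epsilon$ weakens the hypothesis, so we may assume that $(1-\epsilon)(1+\frac1{2\gamma})>1+\frac1{4\gamma}$. Put $m_0=(1-\epsilon)\log K/(\gamma\log n)$. Let $m$ be the largest multiple of $\hbar$ not exceeding $m_0$, so that $m\ge m_0/2$. Note that $n$, $m$ and $C^m$ are all $K^{o(1)}$.

**Step 1. A long unsaturated run exists.** Call layer $k$ *active* if $|h_j^k|\le1$ for some $j$. Since $r_{k-1}\le1$, this has conditional probability at least
$$1-\Big(1-\frac1{2\sigma}\Big)^n\ge\frac{n^{-\gamma}}4.$$
There are at least $\lfloor K/(m+1)\rfloor=K^{1-o(1)}$ disjoint windows $[l,l+m]$ whose endpoints are shortcut layers. Given the past, each is entirely active with probability at least $(n^{-\gamma}/4)^{m+1}\ge K^{-1+\epsilon-o(1)}$. So w.h.p. some window is entirely active.

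Because $L\le e^n$, w.h.p. the hypotheses of Lemma 5 also hold at every layer. All these events depend only on the forward pass. We condition on it and fix an active window $[l,l+m]$.

**Step 2. The backward signal grows along the run.** A Gaussian variable $Y$ with mean $y$ and standard deviation $v$ satisfies
$$\mathbb E|Y|^{-1/2}\le C\max(|y|,v)^{-1/2}.$$
At an active layer, $\|u^k\|\ge\mathrm{sech}^2(1)\,|b_j^k|$ for an index $j$ fixed by the forward pass.

We first claim that $\mathbb E\|u^{l+m}\|^{-1/2}\le C$. This is clear if $l+m=L$. Otherwise $b_j^{l+m}=1+\Delta_j^{l+m+1}$. By Lemma 5, this variable has conditional mean at least $\frac12$ or conditional standard deviation at least $\frac1{64}$. The claim follows.

For $l<k\le l+m$, Lemma 5 also gives
$$\mathbb E\big[\|u^{k-1}\|^{-1/2}\mid\mathcal G_k\big]\le C(\sqrt n/\sigma)^{1/2}\|u^k\|^{-1/2}.$$
For $k=l$, the same bound holds with $\Delta^l$ in place of $u^{k-1}$. Iterating,
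$$\mathbb E\|\Delta^l\|^{-1/2}\le C^{m+2}(\sqrt n/\sigma)^{(m+1)/2}.$$
By Markov's inequality, w.h.p.
$$\|\Delta^l\|^2\ge C^{-4m-8}\,n^{(1+2\gamma)m}\ge K^{(1-\epsilon)(1+\frac1{2\gamma})-o(1)}.$$
Finally, $\mathrm{NTK}_{(d)}(x,x)/a\ge\|\Delta^l\|^2/(K\mu)$ and $K\mu=K^{1+o(1)}$. ∎

## G. Proof of Theorem 4

Fix $\gamma'=\gamma/2$ and an admissible $s=s(\gamma)$ in Lemma 1(b). Put $B=(NL)^{2/s}$. By Eq. (3) and Lemma 1(b), w.h.p. we have $\|W^l\|\le4\sigma$ for $2\le l\le L$, and $U_{l,0}\le B$ for all inputs and all $1\le l\le L$.

**Step 1. The kernel is stable in a ball.** Let $\tilde W$ be within Frobenius distance $R=L^{-C_0}$ of $W$. Put $\theta_l=\|\tilde z^l-z^l\|$ and $\beta=33\sigma\sqrt n\,LBR$. Since $N,n,\sigma\le L$, we can choose $C_0=C_0(\gamma)$ so that $5\beta nB\sqrt{NK}\le1$.

We have $\theta_1\le\|\tilde h^1-h^1\|\le R\sqrt n$. For $l\ge2$,
$$\|\tilde h^l-h^l\|\le\|W^l\|\theta_{l-1}+R\sqrt n.$$
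Whenever this is at most one, Eq. (8) gives $\theta_l\le\Lambda_l\theta_{l-1}+8R\sqrt n$. By induction, $\theta_l\le8R\sqrt n\,LB$ and $\|\tilde h^l-h^l\|\le\beta$ for all $l\le L$.

By Lemma 6, the feature matrix changes by at most $1$ in Frobenius norm. By Theorem 1, its singular values are $(1+o(1))\sqrt{K\mu}$. Hence $\|\tilde{\mathbf H}-\mathbf H\|=o(a)$ uniformly on the ball.

**Step 2. The flow stays in the ball.** For $l=\kappa\hbar$, the feature $\Phi_\kappa/\sqrt M$ is the vectorization of $(W^l)^\top\nabla_{W^l}f$. On the ball we have $\|\tilde W^l\|\le5\sigma$. So the ordinary tangent kernel of all the weights dominates
$$\frac{\tilde{\mathbf H}}{25\sigma^2}\succeq\frac{a}{50\sigma^2}\mathbf I\succeq\frac1M\mathbf I.$$

We finish with the path-length argument of [12]. Let $e(t)$ be the residual vector. While the flow is in the ball,
$$\frac{d}{dt}\frac{\|e\|^2}2=-\|\dot W\|_F^2,\qquad\|\dot W\|_F\ge\frac{\alpha}{\sqrt M}\|e\|.$$
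These relations give the stated decay of the loss. They also give $\frac d{dt}\|e\|\le-\alpha M^{-1/2}\|\dot W\|_F$, so the path has length at most $\sqrt{NM}/\alpha$. This is less than $R$ when $\alpha\ge\sqrt M L^{C_0+1}$. The flow therefore never leaves the ball, and Step 1 applies at all times. ∎
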